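\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\lin}[1]{\left\langle#1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Locally Adaptive Federated Learning without Drift Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, clients take several optimization steps on their own data between two rounds of averaging. The FedSPS algorithm of Mukherjee, Loizou and Stich lets every client choose these steps by the stochastic Polyak rule. Its convergence proof bounds the drift between the clients, and therefore needs the scaling parameter $c$ of the stepsize to grow quadratically with the number $\tau$ of local steps. We give a proof that never estimates the drift. It follows the mean squared distance of the clients to the optimum, which obeys the single-worker Polyak inequality and cannot increase under averaging. One recursion then yields the convex and the strongly convex guarantee, for heterogeneous data and without interpolation. The constants improve, and the conditions $c\geq 2\tau^2$ and $c\geq 4\tau^2$ become $c>1/2$ and $c\geq 1/2$. A separate short argument shows that $1/2$ is the exact threshold in both cases.
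\end{abstract}

\section{Introduction}

Federated Averaging (FedAvg) \cite{mcmahan}, or Local SGD \cite{stich}, trains a shared model by alternating stochastic gradient steps on the clients with averaging on a server. All clients use one stepsize, however different their losses may be. Mukherjee, Loizou and Stich \cite{fedsps} removed this restriction with FedSPS, in which each client computes a stochastic Polyak stepsize (SPS) \cite{loizou} from its current sample. Their main theorem \cite[Theorem~3]{fedsps} gives a sublinear rate for convex losses and a linear rate for strongly convex losses, up to an error term that vanishes under interpolation.

Their proof adapts the error-feedback analysis of Local SGD \cite{stich,ef,koloskova}. It follows the average of the client iterates and treats the \emph{drift}, that is, the spread of the clients around this average, as an error. The drift is bounded by a sum over past steps, and this sum is absorbed into the progress made during those steps. The absorption requires dividing the Polyak stepsize by a factor $c$ of order $\tau^2$, where $\tau$ is the number of local steps. The experiments in \cite{fedsps} show no such dependence, and use $c=0.5$. This raises two questions:
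\begin{center}
\textit{(a) Can the convergence of FedSPS be proved without bounding the drift?\\ (b) Does $c$ have to depend on $\tau$ at all?}
\end{center}
The answers are yes and no, for the same reason. We measure the average of the squared distances to the optimum instead of the squared distance of the average. Each client can then be analyzed alone, and communication costs one application of Jensen's inequality.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove both parts of \cite[Theorem~3]{fedsps} from a single one-step recursion, with better constants and with no condition linking $c$ to $\tau$ (Theorem~\ref{thm:main}). The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:proof}. Beyond Jensen's inequality, it imports only the quadratic upper bound for smooth functions.
\item As a supplement, we extend the convex guarantee to the value $c=1/2$ used in practice, and show that FedSPS can cycle for every $c<1/2$ (Proposition~\ref{prop:threshold}). The main proof does not rely on this.
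\end{itemize}

\subsection{Additional related work}

\textbf{Polyak stepsizes.}
Loizou et al.\ \cite{loizou} analyzed a capped stochastic version of Polyak's rule \cite{polyak} on a single worker. Orvieto et al.\ \cite{orvieto} replaced the optimal sample losses in it by lower bounds. Our estimate for one local step is their computation, which we rederive in full. Barr\'e et al.\ \cite{barre} studied the deterministic step with $c=1/2$. Orabona and D'Orazio \cite{orabona} exhibited cycles of Polyak-type iterations when the lower bound on the loss is not attained.

\smallskip\noindent\textbf{Local methods.}
The idea of following each worker separately and using convexity of the norm at the averaging step is also not ours. It is classical for projection methods in convex feasibility \cite{censor}. The closest instance is \cite[Lemma~1]{zhang}, where Zhang and Li apply it to deterministic local gradient descent with worker-dependent constant stepsizes and a common minimizer. Qin et al.\ \cite{qin} relate local to global progress for Local SGD under interpolation, with a constant stepsize independent of $\tau$. Woodworth et al.\ \cite{woodworth} compare Local SGD with single-machine SGD for identically distributed data. None of these results covers sample-dependent stepsizes on clients without a common minimizer. Our observation is that the idea still applies there, because the error term of the SPS inequality averages to exactly the heterogeneity measure of \cite{fedsps}. Other client-side stepsize rules are studied in \cite{kim,geetika}. We know of no earlier proof of the FedSPS theorem besides the original one.

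\section{Problem setup}

There are $n$ clients. Client $i$ has a data distribution $\cD_i$ and a loss $F_i(\xx,\xi)$, and the goal is to solve
\begin{equation}
\min_{\xx\in\R^d}\ f(\xx):=\frac1n\sum_{i=1}^n f_i(\xx)\,,\qquad f_i(\xx):=\E_{\xi\sim\cD_i}[F_i(\xx,\xi)]\,.
\end{equation}
We fix a minimizer $\xx^\star$ of $f$. The distributions $\cD_i$ may differ arbitrarily, and $\xx^\star$ need not minimize any $f_i$. Client $i$ knows a number $\ell_i^\star$ such that $F_i(\xx,\xi)\geq\ell_i^\star$ for all $\xx$ and all $\xi$ in the support of $\cD_i$.

\section{Locally Adaptive Optimization without Drift Bounds}

\subsection{Background and Motivation}

\textbf{FedSPS \cite{fedsps}.}
The parameters are $c>0$, $\gamma_b>0$ and an integer $\tau\geq1$. All clients start at $\xx_0^i=\xx_0$. In iteration $t$, client $i$ draws $\xi_t^i\sim\cD_i$ independently of the earlier iterations, sets $\gg_t^i:=\nabla F_i(\xx_t^i,\xi_t^i)$, and computes
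\begin{equation}\label{eq:local}
\gamma_t^i:=\min\left\{\frac{F_i(\xx_t^i,\xi_t^i)-\ell_i^\star}{c\norm{\gg_t^i}^2},\,\gamma_b\right\},\qquad \yy_t^i:=\xx_t^i-\gamma_t^i\gg_t^i\,.
\end{equation}
If $\gg_t^i=0$, the stepsize has no effect and we set $\gamma_t^i:=\gamma_b$. The next iterate is
\begin{equation}\label{eq:comm}
\xx_{t+1}^i:=\begin{cases}\frac1n\sum_{j=1}^n\yy_t^j&\text{if $\tau$ divides $t+1$,}\\[2pt] \yy_t^i&\text{otherwise.}\end{cases}
\end{equation}

\noindent\textbf{Average iterate and drift.}
Let $\bar\xx_t:=\frac1n\sum_i\xx_t^i$ and $R_t:=\frac1n\sum_i\norm{\xx_t^i-\bar\xx_t}^2$. The analysis in \cite{fedsps} follows $\norm{\bar\xx_t-\xx^\star}^2$. The drift $R_t$ enters because no gradient is evaluated at $\bar\xx_t$ between communication rounds. Indeed, the average can get worse while every client improves.

\begin{example}[The average can move away from the optimum]
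Take two clients with exact gradients in dimension one. Let $f_1(x)=x^2/2$ for $|x|\leq1$ and $f_1(x)=|x|-1/2$ otherwise, and let $f_2(x)=x^2/30$. Both are minimized at $0$. Run FedSPS with $\ell_i^\star=0$, $c=1/2$, $\gamma_b=5$, $\tau\geq3$ and $x_0=3$. The first client visits $3,-2,1$ and the second visits $3,2,4/3$. Their average $3,0,7/6$ reaches the optimum and leaves it again. Their mean squared distance to the optimum, $9,4,25/18$, decreases.
\end{example}

\subsection{Proposed Approach}

The example suggests the potential
\begin{equation}\label{eq:potential}
D_t:=\frac1n\sum_{i=1}^n\E\norm{\xx_t^i-\xx^\star}^2 .
\end{equation}
Each summand is measured at the point where the corresponding client evaluates its gradient. Since $D_t=\E\norm{\bar\xx_t-\xx^\star}^2+\E R_t$, the drift is now part of the potential. The cross term $\frac2n\sum_i\lin{\bar\xx_t-\xx_t^i,\gamma_t^i\gg_t^i}$, which \cite{fedsps} has to estimate, enters the two parts with opposite signs during a local step and cancels. In the proof we do not even need this decomposition.

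\section{Convergence analysis of FedSPS}

\subsection{Assumptions on the losses and noise}

We work under the assumptions of \cite{fedsps}. Both are required for every client $i$, every $\xi$ in the support of $\cD_i$, and all $\xx,\yy\in\R^d$.

\begin{assumption}[$L$-smoothness]\label{asm:smooth}
The loss $F_i(\cdot,\xi)$ is differentiable, and for a constant $L>0$,\footnote{The case $L=0$, formally allowed in \cite{fedsps}, is trivial. The losses are then affine and bounded below, hence constant in $\xx$. So $\mu=0$, $\alpha=\gamma_b$, and \eqref{eq:a} holds because its left side equals $\sigma_f^2$.}
\[
\norm{\nabla F_i(\xx,\xi)-\nabla F_i(\yy,\xi)}\leq L\norm{\xx-\yy}.
\]
\end{assumption}

\begin{assumption}[$\mu$-convexity]\label{asm:convex}
For a constant $\mu\geq0$,
\[
F_i(\yy,\xi)\geq F_i(\xx,\xi)+\lin{\nabla F_i(\xx,\xi),\yy-\xx}+\tfrac\mu2\norm{\yy-\xx}^2 .
\]
\end{assumption}

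\noindent\textbf{Optimal objective difference.}
Noise and heterogeneity enter only through
\begin{equation}
\sigma_f^2:=\frac1n\sum_{i=1}^n\bigl(f_i(\xx^\star)-\ell_i^\star\bigr)<\infty\,.
\end{equation}
The case $\sigma_f^2=0$ is called interpolation.

\subsection{Convergence of FedSPS for any number of local steps}

The following is our main result. Its proof is in Appendix~\ref{app:proof}.

\begin{theorem}[Convergence of FedSPS]\label{thm:main}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:convex} hold, and put $\alpha:=\min\{\frac1{2cL},\gamma_b\}$ and $\theta:=2-\frac1c$. For all $\tau\geq1$, $\gamma_b>0$ and $T\geq1$, the iterates \eqref{eq:local}--\eqref{eq:comm} satisfy the following.

\smallskip\noindent\textbf{(a) Convex case:} if $c>1/2$, then
\begin{equation}\label{eq:a}
\frac1{Tn}\sum_{t=0}^{T-1}\sum_{i=1}^n\E\bigl[f_i(\xx_t^i)-\ell_i^\star\bigr]\leq\frac1\theta\left(\frac{\norm{\xx_0-\xx^\star}^2}{T\alpha}+\frac{2\gamma_b\sigma_f^2}{\alpha}\right).
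\end{equation}
\textbf{(b) Strongly convex case:} if $\mu>0$ and $c\geq1/2$, then $\mu\alpha\leq1$ and
\begin{equation}\label{eq:b}
\E\norm{\bar\xx_T-\xx^\star}^2\leq(1-\mu\alpha)^T\norm{\xx_0-\xx^\star}^2+\frac{2\gamma_b\sigma_f^2}{\alpha\mu}\,.
\end{equation}
\end{theorem}

\noindent\textbf{Comparison with the original statement.}
Part (a) of \cite[Theorem~3]{fedsps} assumes $c\geq2\tau^2$ and asserts \eqref{eq:a} with the factor $2$ in place of $1/\theta$. For such $c$ we have $1/\theta\leq2/3$, so our bound is at most a third of theirs. Part (b) assumes $c\geq4\tau^2$ and asserts \eqref{eq:b} with the first term multiplied by $A=1/(\mu\alpha)\geq1$. Hence Theorem~\ref{thm:main} contains both parts, with the same $\alpha$ and the same $\sigma_f^2$. The bound \eqref{eq:b} and its range of $c$ match the single-worker result \cite[Theorem~3.1]{loizou}.

\smallskip\noindent\textbf{Comparison with the original proof.}
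Both proofs use the single-worker SPS computation. The proof in \cite[Appendix~B]{fedsps} needs three further steps for part (a): it splits off the drift by Young's inequality, bounds the drift by the steps since the last communication, and absorbs the resulting double sum. For part (b), it also transfers strong convexity from $\xx_t^i$ to $\bar\xx_t$, and refers to \cite{ef,koloskova} for a weighted summation of the delayed terms. We replace these five steps by Jensen's inequality and a geometric series.

\smallskip\noindent\textbf{$\bullet$ (Special case) Interpolation.}
For $c=1/2$ and $\gamma_b\geq1/L$ we have $\alpha=1/L$, and \eqref{eq:b} gives the following.

\begin{corollary}[Local steps save communication]
Let Assumptions~\ref{asm:smooth} and~\ref{asm:convex} hold with $\mu>0$, and let $\sigma_f^2=0$, $c=1/2$ and $\gamma_b\geq1/L$. After $r$ communication rounds,
\[
\E\norm{\bar\xx_{r\tau}-\xx^\star}^2\leq e^{-r\tau\mu/L}\norm{\xx_0-\xx^\star}^2 .
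\]
\end{corollary}

This rate per round improves with $\tau$. Under the condition $c\geq4\tau^2$, the guaranteed factor per round is $(1-\mu\alpha)^\tau\geq1-\mu/(8\tau L)$, which tends to $1$ as $\tau$ grows.

\section{The exact range of the scaling parameter}

The bound \eqref{eq:a} degenerates at $c=1/2$, the value chosen for the experiments in \cite{fedsps}. A finer estimate of the local step covers this endpoint. Below it, no convergence guarantee can hold for all $\gamma_b$. Both facts are proved in Appendix~\ref{app:threshold}.

\begin{proposition}[The threshold is $c=1/2$]\label{prop:threshold}
\textbf{(a)} Under Assumptions~\ref{asm:smooth} and~\ref{asm:convex}, for every $c\geq1/2$ and all $\tau$, $\gamma_b$ and $T$,
\[
\frac1{Tn}\sum_{t=0}^{T-1}\sum_{i=1}^n\E\bigl[f_i(\xx_t^i)-\ell_i^\star\bigr]\leq\frac{\norm{\xx_0-\xx^\star}^2}{T\alpha}+\frac{4\gamma_b\sigma_f^2}{\alpha}\,.
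\]
\textbf{(b)} For every $c\in(0,1/2)$ there are smooth, strongly convex losses with $\sigma_f^2=0$, a cap $\gamma_b$ and a starting point such that FedSPS alternates between two non-optimal points, for all $n$ and $\tau$.
\end{proposition}

\section{Conclusion}

The convergence theorem for FedSPS follows from the single-worker Polyak inequality and the convexity of the squared norm. The condition that $c$ be of order $\tau^2$ came from the drift estimate and disappears with it. Like the original theorem, ours leaves an error term when $\sigma_f^2>0$ and shows no speedup in $n$. We have not addressed the separate small-stepsize result \cite[Theorem~6]{fedsps}, whose error term vanishes as $\gamma_b\to0$.

\appendix
\part*{Appendix}

Appendix~\ref{app:prelim} records the standard consequences of smoothness, and Appendix~\ref{app:proof} proves Theorem~\ref{thm:main}. Appendix~\ref{app:threshold} concerns only Proposition~\ref{prop:threshold}.

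\section{Technical preliminaries}\label{app:prelim}

Every $L$-smooth function $h\colon\R^d\to\R$ satisfies \cite[Lemma~1.2.3]{nesterov}
\[
h(\zz)\leq h(\xx)+\lin{\nabla h(\xx),\zz-\xx}+\tfrac L2\norm{\zz-\xx}^2\qquad\text{for all }\xx,\zz\,.
\]
Comparison with Assumption~\ref{asm:convex} shows that $\mu\leq L$. If $h\geq0$, the choice $\zz=\xx-\nabla h(\xx)/L$ gives
\begin{equation}\label{eq:selfbound}
\norm{\nabla h(\xx)}^2\leq2L\,h(\xx)\,.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Since $c\geq1/2$, we have $\theta\geq0$ and $\mu\alpha\leq\mu/L\leq1$.

\medskip\noindent\textbf{Local step.}
Fix $i$ and $t$, and write $\xx,\yy,\gg,\gamma$ for $\xx_t^i,\yy_t^i,\gg_t^i,\gamma_t^i$. Let $h:=F_i(\cdot,\xi_t^i)-\ell_i^\star$, so that $h\geq0$ and $\gg=\nabla h(\xx)$. By \eqref{eq:local} and \eqref{eq:selfbound},
\begin{equation}\label{eq:step}
\gamma\norm{\gg}^2\leq h(\xx)/c\qquad\text{and}\qquad\alpha\leq\gamma\leq\gamma_b\,.
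\end{equation}
Assumption~\ref{asm:convex} gives $\lin{\gg,\xx-\xx^\star}\geq h(\xx)-h(\xx^\star)+\frac\mu2\norm{\xx-\xx^\star}^2$. Therefore
\begin{align}
\norm{\yy-\xx^\star}^2
&=\norm{\xx-\xx^\star}^2-2\gamma\lin{\gg,\xx-\xx^\star}+\gamma^2\norm{\gg}^2\notag\\
&\leq(1-\mu\gamma)\norm{\xx-\xx^\star}^2-\theta\gamma\,h(\xx)+2\gamma\,h(\xx^\star)\notag\\
&\leq(1-\mu\alpha)\norm{\xx-\xx^\star}^2-\theta\alpha\,h(\xx)+2\gamma_b\,h(\xx^\star)\,.\label{eq:onestep}
\end{align}
The last line uses $\alpha\leq\gamma\leq\gamma_b$, $h\geq0$ and $\theta\geq0$. It holds for every sample and no longer contains the random stepsize.

\medskip\noindent\textbf{Averaging.}
In both cases of \eqref{eq:comm},
\begin{equation}\label{eq:jensen}
\frac1n\sum_{i=1}^n\norm{\xx_{t+1}^i-\xx^\star}^2\leq\frac1n\sum_{i=1}^n\norm{\yy_t^i-\xx^\star}^2 .
\end{equation}
This is Jensen's inequality in a communication round, and an equality otherwise. The sample $\xi_t^i$ is independent of $\xx_t^i$, so $\E h(\xx)=\E[f_i(\xx_t^i)-\ell_i^\star]$ and $\E h(\xx^\star)=f_i(\xx^\star)-\ell_i^\star$. Insert \eqref{eq:onestep} into \eqref{eq:jensen} and take expectations. With $D_t$ from \eqref{eq:potential} and $G_t:=\frac1n\sum_i\E[f_i(\xx_t^i)-\ell_i^\star]$, we obtain
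\begin{equation}\label{eq:rec}
\boxed{\ D_{t+1}+\theta\alpha\,G_t\leq(1-\mu\alpha)\,D_t+2\gamma_b\sigma_f^2\,.\ }
\end{equation}
All terms are nonnegative, and they are finite by induction from $D_0=\norm{\xx_0-\xx^\star}^2$.

\medskip\noindent\textbf{(a) Convex case.}
Bound $1-\mu\alpha$ by $1$ and sum \eqref{eq:rec} over $t<T$. This gives $\theta\alpha\sum_{t<T}G_t\leq D_0+2T\gamma_b\sigma_f^2$. Division by $\theta\alpha T>0$ yields \eqref{eq:a}.

\medskip\noindent\textbf{(b) Strongly convex case.}
Drop the term $\theta\alpha G_t$ and unroll \eqref{eq:rec}. Together with Jensen's inequality,
\[
\E\norm{\bar\xx_T-\xx^\star}^2\leq D_T\leq(1-\mu\alpha)^TD_0+2\gamma_b\sigma_f^2\sum_{k=0}^{T-1}(1-\mu\alpha)^k .
\]
The sum is at most $1/(\mu\alpha)$, which yields \eqref{eq:b}.\qed

\section{Additional details on the scaling parameter}\label{app:threshold}

\subsection{Proof of Proposition~\ref{prop:threshold} (a)}

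We keep the notation of Appendix~\ref{app:proof}. Every convex $L$-smooth function $h$ satisfies, for any two points $\xx$ and $\xx^\star$ \cite[Theorem~2.1.5]{nesterov},
\[
\lin{\nabla h(\xx),\xx-\xx^\star}\geq h(\xx)-h(\xx^\star)+\tfrac1{2L}\norm{\nabla h(\xx)-\nabla h(\xx^\star)}^2 .
\]
By \eqref{eq:selfbound} at $\xx^\star$, we have $\norm{\gg}^2\leq2\norm{\gg-\nabla h(\xx^\star)}^2+4L\,h(\xx^\star)$. It follows that $\lin{\gg,\xx-\xx^\star}\geq h(\xx)-2h(\xx^\star)+\frac1{4L}\norm{\gg}^2$. By \eqref{eq:step}, we can write $\gamma\norm{\gg}^2=s\,h(\xx)/c$ with $s\in[0,1]$. Expanding the square now gives
\[
\norm{\yy-\xx^\star}^2\leq\norm{\xx-\xx^\star}^2-\Bigl[\gamma\Bigl(2-\frac sc\Bigr)+\frac{s}{2cL}\Bigr]h(\xx)+4\gamma_b\,h(\xx^\star)\,.
\]
Here $2-s/c\geq2-2s\geq0$, and both $\gamma$ and $\frac1{2cL}$ are at least $\alpha$. So the bracket is at least $\alpha(2-s)\geq\alpha$. Using this estimate in place of \eqref{eq:onestep}, the averaging step gives $D_{t+1}+\alpha G_t\leq D_t+4\gamma_b\sigma_f^2$. Sum over $t<T$ and divide by $\alpha T$.\qed

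\subsection{Proof of Proposition~\ref{prop:threshold} (b)}

Give every client the deterministic loss $h(x)=\sqrt{1+x^2}-1+\frac\mu2x^2$ on $\R$, with $\ell_i^\star=0$. It is even, $\mu$-convex and $(1+\mu)$-smooth, and $x^\star=0$, $\sigma_f^2=0$. For $\mu=0$, the ratio $h(a)/(a\,h'(a))$ tends to $1>2c$ as $a\to\infty$. Fix $a>0$ for which it exceeds $2c$. By continuity, it still does so for some $\mu>0$, which we also fix. Set $x_0:=a$ and $\gamma_b:=2a/h'(a)$. Then
\[
\frac{h(a)}{c\,h'(a)^2}>\frac{2a}{h'(a)}=\gamma_b\,,
\]
so every client moves from $a$ to $a-\gamma_bh'(a)=-a$, and by symmetry from $-a$ to $a$. The clients always agree, so averaging has no effect, and $x_t^i=(-1)^ta$ for all $t$ and $i$.\qed

\end{document}
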